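\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}
\title{\LARGE\bf When and How Fast Maximum A Posteriori Learning\\ Reaches Equilibrium in Demand Competition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two firms compete for stockout demand. Each sees only its own sales and best responds to the Maximum A Posteriori (MAP) estimate of its rival's order. Rakhshan stated that this process converges to the Nash equilibrium. We show that it can fail to do so, even for smooth positive demand densities. For log-concave densities we give a necessary and sufficient condition for almost sure convergence to an interior equilibrium. Under the strict form of this condition, the error after $n$ stages has exact order $n^{-1/2}$, $\sqrt{\log n/n}$ or $n^{-(1-\rho)}$, according as the geometric mean $\rho$ of the best-response slopes is below, at or above $1/2$. Weighting the likelihood, using only a firm's own price and costs, gives the order $n^{-1/2}$ in all three cases. A MAP rule that keeps one bit of each sale converges with no restriction on the shape of the densities.
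\end{abstract}

\section{INTRODUCTION}

Suppose that two firms stock the same product, stage after stage. Each has its own random demand, and when it runs out, a fixed share of the customers it turns away try the other firm. Both firms know the two demand distributions, but neither knows the other's costs or sees its orders. Each treats the rival's order as an unknown constant, updates a uniform prior on this constant from its own sales, and best responds to the MAP estimate.

This process is due to Rakhshan \cite{R}, whose main theorem states, without a rate, that the orders converge to the Nash equilibrium. The difficulty is that the rival's order is not constant, so each firm fits a wrong model. The proof of Proposition 2 in \cite{R} compares a candidate constant with the moving sequence of true orders, which is not itself a candidate, and the theorem turns out to need further hypotheses. We correct it and strengthen it. Theorem 1 gives the exact condition for convergence under log-concave demand, and a MAP rule that needs neither this condition nor log-concavity. Theorem 2 shows that smoothness and full support cannot replace log-concavity in the original rule. Theorem 3 gives the exact rate, with a limit theorem in each regime. The exponent of the original rule can be arbitrarily small, and Corollary 1 raises it to $1/2$.

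The one-stage game is analyzed in \cite{P,NR}. Learning from uncensored total demand is treated in \cite{ZAA}, and MAP learning of a fixed payoff parameter in \cite{WAO}. Other learning rules are studied under monotonicity or stability conditions in \cite{JLZ,KPB,LM}. In particular, \cite{JLZ} obtains mean squared error $O(\log^3 n/n)$ for an untuned gradient method in strongly monotone games, without knowledge of the demand distributions. These results do not cover the process of \cite{R}, which is misspecified in the sense of \cite{EP}, and we know of no earlier rate for it.

Several of our tools are borrowed. As in \cite{R}, the global argument is iterated dominance \cite{MR}. Related arguments for misspecified learners appear in \cite{HKS,FII}, and \cite{FII} works with fractional powers of likelihood ratios, as we do. A change of rate at $1/2$, and its removal by a larger gain, are familiar from stochastic approximation and least squares learning \cite{MS,CEJ}. The proof that our slow limit is nonzero is in the spirit of \cite{Pe}. The main work here is to control the global maximizer of a censored likelihood that need be neither concave nor differentiable.

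\subsection{Notation}
Throughout, $i\in\{1,2\}$, $j$ is the other player, $x^+=\max(x,0)$, and $\|\cdot\|$ is the maximum norm.
\begin{itemize}
\item $d_i$: local demand, with distribution function $F_i$. Its density $f_i$ is bounded, positive on $(0,D_i)$ and zero outside $[0,D_i)$, where $D_i\le\infty$. Demands are independent across players and stages.
\item $r_i>c_i>0$ and $h_i>0$: unit price, ordering cost and holding cost.
\item $\beta_i=(r_i-c_i)/(r_i+h_i)$: the critical fractile. We put $\tau_i=F_i^{-1}(\beta_i)$.
\item $\alpha_i\in(0,1]$: the share of $j$'s unmet demand that goes to $i$.
\item $\bar d_i(\theta)=d_i+\alpha_i(d_j-\theta)^+$: total demand when $j$ orders $\theta$. Its distribution function is $H_i(\cdot|\theta)$.
\item $T_i(\theta)=D_i+\alpha_i(D_j-\theta)^+$: the upper end of the support of $\bar d_i(\theta)$.
\end{itemize}

\subsection{One-Stage Game}
Ordering $x\ge0$ earns $E[r_i\min(x,\bar d_i)-h_i(x-\bar d_i)^+]-c_ix$. The derivative of this payoff is $(r_i+h_i)(\beta_i-H_i(x|\theta))$, where
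\begin{equation}\label{H}
H_i(x|\theta)=\int_0^x f_i(t)\,F_j\big(\theta+(x-t)/\alpha_i\big)\,dt .
\end{equation}
Define the continuous function $k_i(x,\theta)=\int_0^\infty f_i(x-\alpha_iu)f_j(\theta+u)\,du$. The density $q_i$ of total demand and the derivative of $H_i$ in $\theta$ are
\begin{equation}\label{q}
q_i(x|\theta)=F_j(\theta)f_i(x)+k_i(x,\theta),\qquad \partial_\theta H_i(x|\theta)=\alpha_ik_i(x,\theta).
\end{equation}
For $x>0$, the density is positive exactly when $x<T_i(\theta)$. The same holds for $k_i$ if $\theta<D_j$.

The best response $B_i(\theta)$ is therefore the unique solution of $H_i(x|\theta)=\beta_i$. It is continuous, strictly decreasing on $[0,D_j)$, and equal to $\tau_i$ for $\theta\ge D_j$. All best responses lie in $[\tau_i,B_i(0)]$. The Nash equilibrium $y^*$ is unique (Proposition 1). Where the derivatives exist, we write
\[
b_i=-B_i'(y_j^*),\qquad \rho=\sqrt{b_1b_2}.
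\]

\subsection{Repeated Games}
Player $i$ has a uniform prior on $[0,a_j]$, where $y_j^*\le a_j<\infty$ as in \cite{R}. We call the equilibrium \emph{interior} if $y_j^*<\min(a_j,D_j)$ for $j=1,2$. Every point of $[0,a_j]$ maximizes the prior, so the initial estimate $\theta_i^1$ is arbitrary. Stage $n$ runs as follows.
\begin{enumerate}
\item Player $i$ orders $y_i^n=B_i(\theta_i^n)$.
\item Demands $d_1^n,d_2^n$ are drawn, and player $i$ sees $s_i^n=\min\{y_i^n,\;d_i^n+\alpha_i(d_j^n-y_j^n)^+\}$.
\item Player $i$ updates its belief and takes a maximizer of the new belief density as $\theta_i^{n+1}$.
\end{enumerate}
Ties are broken by any measurable rule. The $\sigma$-field of the first $n$ stages is $\mathcal F_n$, so $y^{n+1}$ is $\mathcal F_n$-measurable.

\section{WEIGHTED LEARNING MODEL}

We treat the original update together with two modifications. First, the players may keep either of two \emph{records} $o$ of a stage with order $x$ and sales $s$. Both players keep the same kind.
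\begin{itemize}
\item The \emph{sales record} is $o=s\in(0,x]$. Its likelihood $p_i(o|\theta,x)$ is $q_i(o|\theta)$ for $o<x$ and $1-H_i(x|\theta)$ for $o=x$. This is a density with respect to Lebesgue measure on $(0,x)$ plus a unit atom at $x$.
\item The \emph{threshold record} is $o=\mathbf 1\{s\ge\tau_i\}$. Since $x\ge\tau_i$, its likelihood is $p_i(0|\theta,x)=H_i(\tau_i|\theta)=1-p_i(1|\theta,x)$.
\end{itemize}
Second, player $i$ may stress recent stages through a \emph{gain} $\gamma_i\ge1$. Its belief density after stage $n$ is proportional to
\[
\Lambda_i^n(\theta)=\prod_{m=1}^n p_i(o_i^m|\theta,y_i^m)^{w_i^m},\qquad w_i^m=m^{\gamma_i}-(m-1)^{\gamma_i}.
\]
This function is continuous and $\Lambda_i^n(0)>0$ almost surely, so the belief and the MAP estimate exist. The \emph{original rule} of \cite{R} uses the sales record and $\gamma_1=\gamma_2=1$.

Write $\langle X\rangle_{i,n}=n^{-\gamma_i}\sum_{m\le n}w_i^mX^m$. The weights in this average sum to one and are at most $\gamma_i/n$. Comparison with an integral gives
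\begin{equation}\label{avg}
\langle m^{-a}\rangle_{i,n}\le n^{-a}/(1-a),\qquad 0<a<1 .
\end{equation}

For the sales record, the deciding condition will be
\begin{equation}\tag{C}
B_i(0)\le T_i(y_j^*),\qquad i=1,2 .
\end{equation}
It says that no player can ever sell more than its largest possible demand in equilibrium. It holds strictly whenever one of the demands is unbounded. The following examples illustrate Theorems 1 and 3. In all of them $\alpha_1=\alpha_2=1$ and $a_j>y_j^*$.

\textbf{Example 1}: The example of \cite{R} has demands uniform on $[0,1]$, $r_i=4$, $h_i=0.6$, $c_1=2$ and $c_2=1$. For $x,\theta\le1\le x+\theta$ we have $H_i(x|\theta)=x-(1-\theta)^2/2$. Hence $y^*\approx(0.455,0.801)$, $b_i=1-y_j^*$ and $\rho\approx0.33$. Condition (C) reads approximately $0.93<1.20$ and $1.17<1.55$. The original rule converges, with Gaussian errors of order $n^{-1/2}$.

\textbf{Example 2}: Keep these demands and let $\beta_1=\beta_2=\beta$. Then $T_i(y_j^*)=2-y_j^*$, while $B_i(0)\le1$ for $\beta\le1/2$ and $B_i(0)=2-\sqrt{2-2\beta}$ otherwise. So (C) holds exactly when $y_j^*\le3/4$, that is, when $\beta\le23/32$. Changing both ordering costs in Example 1 to $0.5$ thus destroys almost sure convergence. For every $\beta\le3/8$ we have $\rho=1/2$, and the error has order $\sqrt{\log n/n}$.

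\textbf{Example 3}: Let $\beta_1=\beta_2=\beta$ and let both densities be proportional to $t^{\nu-1}e^{-t}$, with $\nu\ge1$. By formula (\ref{b}) below, as $\beta\to0$,
\[
\frac{\rho}{1-\rho}\to\nu\int_0^1(1-t^2)^{\nu-1}dt .
\]
The right side grows like $\sqrt{\pi\nu}/2$. The original rule converges in all these games, but its exponent $1-\rho$ comes arbitrarily close to zero.

\section{CONVERGENCE TO THE NASH EQUILIBRIUM}

The first proposition is the standard fact that iterated best responses single out the equilibrium; compare \cite{P,NR}.

\textbf{Proposition 1}: The game has exactly one Nash equilibrium $y^*$. If $x\le B_i(B_j(x))$, then $x\le y_i^*$. The proof is in Appendix A.

The second proposition says that a player eventually stops believing in orders beyond the range its rival uses. Say that player $i$ \emph{discards} a set $K$ if $\theta_i^n\notin K$ for all large $n$ and the belief mass of $K$ tends to zero.

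\textbf{Proposition 2}: Assume the threshold record, or the sales record with $f_1,f_2$ log-concave. Let $0<\theta_0<\min(a_j,D_j)$ and $\epsilon>0$. The following hold almost surely.
\begin{enumerate}
\item[(a)] If $y_j^n\le\theta_0$ for all large $n$, then player $i$ discards $[\theta_0+\epsilon,a_j]$.
\item[(b)] If $y_j^n\ge\theta_0$ for all large $n$, then player $i$ discards $[0,\theta_0-\epsilon]$. For the sales record, this part assumes $B_i(0)<T_i(\theta_0)$.
\end{enumerate}
The proof is in Appendix B.

Say that \emph{learning converges} if $y^n\to y^*$ almost surely, for all initial estimates and tie-breaking rules.

\textbf{Theorem 1}: Let $\gamma_1,\gamma_2\ge1$.
\begin{enumerate}
\item[(a)] With the threshold record, learning converges.
\item[(b)] With the sales record and log-concave densities, learning converges if (C) holds. If the equilibrium is interior, it converges only if (C) holds.
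\end{enumerate}
In case (a), and in case (b) under (C), if $y_j^*<D_j$ then almost surely $\theta_i^n\to y_j^*$ and player $i$'s belief converges weakly to the point mass at $y_j^*$.

Proof: Assume (a), or (b) with (C). Work on the event of probability one where Proposition 2 holds for all rational $\theta_0$ and $\epsilon$. Put
\[
\underline y_i=\min(y_i^*,\liminf y_i^n),\qquad \overline y_i=\max(y_i^*,\limsup y_i^n).
\]
If $\overline y_j<D_j$, then $\limsup\theta_i^n\le\overline y_j$. This is trivial when $\overline y_j\ge a_j$, and otherwise follows from Proposition 2(a). If $\overline y_j\ge D_j$, then $B_i(\overline y_j)=\tau_i\le y_i^n$. In both cases $\underline y_i\ge B_i(\overline y_j)$.

Under (C), every $\theta_0<\min(\underline y_j,D_j)$ satisfies $T_i(\theta_0)>B_i(0)$. So for either record, Proposition 2(b) gives $\liminf\theta_i^n\ge\min(\underline y_j,D_j)$, and hence $\overline y_i\le B_i(\underline y_j)$. Together,
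\[
\overline y_i\le B_i(\underline y_j)\le B_i(B_j(\overline y_i)).
\]
Proposition 1 gives $\overline y_i=y_i^*$ for both players, and then $\underline y_i\ge B_i(y_j^*)=y_i^*$. Thus $y^n\to y^*$. Applying Proposition 2 once more gives the claims about estimates and beliefs.

For necessity, suppose that the equilibrium is interior and $B_i(0)>T_i(y_j^*)$. Start from $\theta_i^1=0$ and $\theta_j^1=a_i$, or from any nearby estimates. Then $y_j^1<y_j^*$, so both $y_i^1$ and $T_i(y_j^1)$ exceed $T_i(y_j^*)$. With positive probability $s_i^1>T_i(y_j^*)$. On that event there is an $\epsilon>0$ such that all $\theta\ge y_j^*-\epsilon$ have likelihood zero forever. Hence $y_i^n\ge B_i(y_j^*-\epsilon)>y_i^*$ for all $n\ge2$. \hfill$\square$

That failure comes from a vanishing likelihood. The next one does not. Each firm reads its rival's changing orders as one small order and overstocks, which keeps its own orders changing.

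\textbf{Theorem 2}: For every $\alpha\in(0,1/200]$ there are $\delta>0$ and a symmetric game with $\alpha_1=\alpha_2=\alpha$ such that the following hold. The demand density is continuous on $\mathbb R$, and smooth and positive on $(0,\infty)$. The equilibrium is interior. Under the original rule, from any initial estimates, with positive probability
\[
\liminf_{n\to\infty}\frac1n\,\#\{m\le n:\|y^m-y^*\|\ge\delta\}\ge\frac14 .
\]

Proof: Take $\beta_i=1/2$ and $a_i=6$, and drop subscripts where possible. Let $\varphi$ be a smooth density, symmetric about $1/2$ and positive exactly on $(0,1)$. For $t\ge0$ put
\[
f_0(t)=\frac1{3\sigma}\varphi\Big(\frac t\sigma\Big)+\frac1{24}\varphi\Big(\frac{t-1}8\Big)+\frac1{3\sigma}\varphi\Big(\frac{t-10}\sigma\Big),\qquad f(t)=(1-\epsilon)f_0(t)+\epsilon te^{-t}.
\]
We choose $\sigma<1$ first and $\epsilon\le1/2$ afterwards.

\emph{The orders.} For $\epsilon=0$ we have $F(4.9)<1/2<F(5.1-11\alpha)\le H(5.1|0)$. So for small $\epsilon$ all best responses lie in $[4.9,5.1]$. On $[4,6]$, $f$ lies between positive constants that depend only on $\varphi$. For $\theta\in[4.5,4.8]$ and $x=B(\theta)$ we have $k(x,\theta)\ge(\min_{[4,6]}f)^2$, and (\ref{q}) gives $-B'(\theta)=\alpha k/(F(\theta)f(x)+k)$. Therefore
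\[
B(4.5)-B(4.8)\ge\delta
\]
for some $\delta>0$ independent of $\sigma$ and $\epsilon$. Fix $\sigma$ with $\eta:=2\sigma/\alpha<\min(0.1,\delta/2)$. Call an order \emph{high} if it is at least $B(4.5)$. Since $y_i^*\le B(4.8)$, a high order is at least $y_i^*+\delta$.

\emph{The likelihood.} For $\theta\in(4.5,6]$ let $\ell_\theta=\log\big(p(s|\theta,x)/p(s|2,x)\big)$. There is an $L>0$, independent of $\epsilon$, with $F(\theta)\le e^LF(2)$ and $f(\theta+u)\le e^Lf(2+u)$ for all $u>0$. Indeed, $f_0(\theta+u)>0$ forces $2+u\in[2,7.6]$, where $f_0$ is bounded below, and $te^{-t}$ decreases on $[2,\infty)$. Hence $\ell_\theta\le L$ at every stage.

Call a stage \emph{marked} for player $i$ if $d_i\le\sigma$ and $10\le d_j\le10+\sigma$. This has a probability $\pi\ge1/36$, independently of the past. If the rival orders $z$ at a marked stage, then
\[
s\in\alpha(10-z)+[0,2\sigma]\subset[4.9\alpha,\,5.2\alpha],
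\]
and $p(s|2,x)\ge k(s,2)\ge(6\alpha)^{-1}\min_{[6.8,7.2]}f$. On the other hand, if both demands lie in the support of $f_0$, then $\bar d(\theta)$ lies in
\[
[0,\sigma+4.5\alpha]\;\cup\;\big(\alpha(10-\theta)+[0,2\sigma]\big)\;\cup\;[1,\infty).
\]
When $|\theta-z|>\eta$ this set misses $s$, so $p(s|\theta,x)\le\epsilon(1+\max f_0)$. Fix $\epsilon$ so small that
\begin{equation}\label{mark}
\ell_\theta<-288L\quad\text{at every marked stage with }|\theta-z|>\eta .
\end{equation}
Finally, by (\ref{q}) and compactness, there is a $c>0$ with $\ell_\theta\le-c$ at every stockout.

\emph{A good event.} Take a large integer $M$ and an integer $N>LM/c$. With positive probability, both demands exceed $5.1$ in each of the first $N$ stages. Condition on this, and number the later stages $t=1,2,\dots$. In the first $M$ of them, every $\theta>4.5$ is less likely than the value $2$, so both orders are high.

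Split the first $t$ later stages into two classes, according to whether the rival's order was high. By Azuma's inequality, the number of marked stages in a given class falls short of $\pi$ times the size of the class by more than $\pi t/8$ with probability at most $e^{-\pi^2t/128}$. So for large $M$ the following holds with conditional probability at least $1/2$: for both players and all $t\ge M$, every class of size at least $t/4$ contains at least $t/288$ marked stages. We work on this event.

\emph{High orders persist.} Let $t\ge M$. If $\theta>4.5$ is farther than $\eta$ from all the rival's orders in a class of size at least $t/4$, then (\ref{mark}) makes the sum of all $\ell_\theta$ negative, so $\theta$ is not the next estimate. Such a class always exists and all orders are at least $4.9$, so no estimate falls in $(4.5,4.8)$. Thus every later order that is not high is at most $B(4.8)$, and the orders of the two classes are more than $2\eta$ apart. Consequently, if both classes have size at least $t/4$, the next estimate is at most $4.5$ and the next order is high.

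Let $S(t)$ count the high orders of both players in the first $t$ later stages, so $S(M)=2M$. If $t/2\le S(t)\le3t/4$, some player has made between $t/4$ and $3t/4$ high orders. The other player's next order is then high, and $S(t+1)\ge S(t)+1$. If $S(t)>3t/4$, then already $S(t)\ge(t+1)/2$. By induction $S(t)\ge t/2$ for all $t\ge M$, so at least $t/4$ stages contain a high order. \hfill$\square$

\section{RATE OF CONVERGENCE}

In this section the equilibrium is interior and one of the following holds.
\begin{itemize}
\item[(S)] The players keep the sales record, the densities are log-concave, and both inequalities in (C) are strict.
\item[(T)] The players keep the threshold record, and each $f_i$ has bounded variation and is Lipschitz near $y_i^*$.
\end{itemize}
Log-concave densities have the regularity asked for in (T). Put $e^n=y^n-y^*$. By Theorem 1, $e^n\to0$ almost surely. Constants in pathwise $O(\cdot)$ bounds may be random.

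Proposition 3 computes the slopes. It also shows that under log-concavity each player can bound $\rho$ from its own fractile.

\textbf{Proposition 3}: $B_i$ has a Lipschitz derivative near $y_j^*$, and
\begin{equation}\label{b}
b_i=\frac{\alpha_ik_i(y_i^*,y_j^*)}{F_j(y_j^*)f_i(y_i^*)+k_i(y_i^*,y_j^*)}\in(0,\alpha_i).
\end{equation}
If both densities are log-concave, then $\rho<1-\beta_i/2$ for $i=1,2$. The proof is in Appendix C.

Proposition 4 says that, to first order, a player responds to a noisy average of the rival's past orders, although it never sees them. Let $\psi_i^m$ be the score $\partial_\theta\log p_i(o|\theta,y_i^*)$ at $\theta=y_j^*$, for the record $o$ that the demands of stage $m$ would produce under equilibrium play. Put $J_i=E(\psi_i^m)^2$ and $\xi_i^m=-b_i\psi_i^m/J_i$.

\textbf{Proposition 4}: The vectors $\xi^m$ are independent, identically distributed, bounded and centered, with nonsingular covariance. Almost surely,
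\begin{equation}\label{lin}
e_i^{n+1}=\langle-b_ie_j+\xi_i\rangle_{i,n}+O\Big(\|e^{n+1}\|^2+\langle\|e\|^2\rangle_{i,n}+n^{-3/5}\Big).
\end{equation}
The proof is in Appendix D.

Let $\Gamma=\mathrm{diag}(\gamma_1,\gamma_2)$, let $Q$ be the covariance of $\Gamma\xi^1$, and put
\[
A=\begin{pmatrix}\gamma_1&\gamma_1b_1\\ \gamma_2b_2&\gamma_2\end{pmatrix}.
\]
Since $0<b_1b_2<1$, the eigenvalues of $A$ are real and satisfy $0<\lambda<\min\gamma_i\le\max\gamma_i<\lambda'$. Let $u$ and $l$ be right and left eigenvectors for $\lambda$, with $l^\top u=1$. For the original rule, $\lambda=1-\rho$ and $u$ is proportional to $(\sqrt{b_1},-\sqrt{b_2})$.

\textbf{Theorem 3}: For all initial estimates and tie-breaking rules, the following hold.
\begin{enumerate}
\item[(a)] If $\lambda>1/2$, then $\sqrt n\,e^n\Rightarrow N(0,\Sigma)$, where $\Sigma=\int_0^1t^{A-I}Q\,t^{A^\top-I}dt$ is positive definite. Moreover, almost surely,
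\[
0<\limsup_{n\to\infty}\sqrt{n/\log\log n}\;\|e^n\|<\infty .
\]
\item[(b)] If $\lambda=1/2$, then $\sqrt{n/\log n}\;e^n\Rightarrow Zu$, where $Z\sim N(0,l^\top Ql)$ and $l^\top Ql>0$.
\item[(c)] If $\lambda<1/2$, then $n^\lambda e^n\to\zeta u$ almost surely, for a finite random variable $\zeta$ with $P(\zeta=0)=0$.
\end{enumerate}

Proof: \emph{A first polynomial rate.} Hoeffding's inequality and the Borel--Cantelli lemma give $\langle\xi_i\rangle_{i,n}=O(n^{-1/3})$. Fix $\kappa\in(\max b_i,1)$. Since $e^n\to0$, the quadratic terms in (\ref{lin}) can be absorbed, with the initial stages contributing $O(1/n)$. So for large $n$,
\[
\|e^{n+1}\|\le\kappa\max_i\langle\|e\|\rangle_{i,n}+Cn^{-1/3}.
\]
Choose $a\in(0,1/3)$ with $\kappa/(1-a)<1$. If $\|e^m\|\le Km^{-a}$ for $m\le n$, then by (\ref{avg}) the right side is at most $K(n+1)^{-a}$, provided that $n$ and $K$ exceed fixed thresholds. Taking $K$ large enough to cover the initial stages, we get $e^n=O(n^{-a})$ by induction.

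\emph{Diagonalization.} Put $v_i^n=\langle-b_ie_j+\xi_i\rangle_{i,n}$, $v^0=0$ and $R^n=e^n-v^{n-1}$. Since $w_i^n/n^{\gamma_i}=\gamma_i/n+O(n^{-2})$,
\[
v^n=v^{n-1}+\frac1n\Big(-Av^{n-1}+\Gamma\xi^n+O(\|R^n\|+1/n)\Big).
\]
For $\mu\in\{\lambda,\lambda'\}$ take a left eigenvector $l_\mu$, with $l_\lambda=l$. Put $X_\mu^n=l_\mu^\top v^n$ and $\eta_\mu^n=l_\mu^\top\Gamma\xi^n$. Multiply by $n^\mu$, use $n^\mu(1-\mu/n)=(n-1)^\mu+O(n^{\mu-2})$ and the boundedness of $v^n$, and sum. This gives
\begin{equation}\label{mode}
X_\mu^n=n^{-\mu}\sum_{m\le n}m^{\mu-1}(\eta_\mu^m+r_\mu^m),\qquad r_\mu^m=O(\|R^m\|+1/m).
\end{equation}
By (\ref{avg}) and (\ref{lin}), for $0<a<1/2$,
\begin{equation}\label{rem}
e^n=O(n^{-a})\quad\Longrightarrow\quad R^n,\;r_\mu^n=O\big(n^{-\min(2a,\,3/5)}\big).
\end{equation}
For every $\epsilon>0$, the series $\sum m^{-1/2-\epsilon}\eta_\mu^m$ converges almost surely. Partial summation gives $\sum_{m\le n}m^{\mu-1}\eta_\mu^m=O(1+n^{\mu-1/2+\epsilon})$. When $\mu<1/2$, it shows that this sum converges, with tail $O(n^{\mu-1/2+\epsilon})$.

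So (\ref{mode}) and (\ref{rem}) improve any exponent $a<1/2$ to every exponent below $\min(2a,\lambda,1/2)$. Repeating this, we obtain
\begin{equation}\label{boot}
e^n=O(n^{-a})\quad\text{for every }a<\min(\lambda,1/2).
\end{equation}

\emph{Case (a).} The remainders are now $O(n^{-3/5})$, so almost surely
\[
e^{n+1}=\frac1n\sum_{m\le n}(m/n)^{A-I}\,\Gamma\xi^m+o(n^{-1/2}).
\]
After multiplication by $\sqrt n$, the summands are independent and uniformly $o(1)$, and their covariances form a Riemann sum for $\Sigma$. Lindeberg's theorem gives the normal limit.

The sum $\sum_{m\le n}m^{\mu-1}\eta_\mu^m$ has variance $\sigma_n^2$ of exact order $n^{2\mu-1}$. Its $n$th term is bounded by $Cn^{\mu-1}=o(\sigma_n/\sqrt{\log\log\sigma_n})$. Kolmogorov's law of the iterated logarithm therefore applies for both values of $\mu$, which gives the second claim.

\emph{Case (b).} Again the remainders are $O(n^{-3/5})$. Hence $\sqrt n\,X_\lambda^n=\sum_{m\le n}m^{-1/2}\eta_\lambda^m+O(1)$, and this sum has variance asymptotic to $l^\top Ql\,\log n$. Also $\sqrt n\,X_{\lambda'}^n$ is bounded in probability. Lindeberg's theorem gives the claim.

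\emph{Case (c).} By (\ref{rem}) and (\ref{boot}), the remainders are $O(n^{-\lambda-\epsilon})$ for some $\epsilon>0$. Therefore
\[
n^\lambda X_\lambda^n\to\zeta:=\sum_{m\ge1}m^{\lambda-1}(\eta_\lambda^m+r_\lambda^m),\qquad n^\lambda X_{\lambda'}^n\to0,
\]
and $n^\lambda e^n\to\zeta u$. It remains to show that $\Omega_0=\{\zeta=0\}$ is a null event. On $\Omega_0$,
\[
X_\lambda^n=-n^{-\lambda}\sum_{m>n}m^{\lambda-1}(\eta_\lambda^m+r_\lambda^m).
\]
This formula and (\ref{mode}) for $\lambda'>1$ improve any exponent $a\in(\lambda/2,1/2)$ to every exponent below $\min(2a,1/2)$. Repeating this gives $r_\lambda^n=O(n^{-3/5})$ on $\Omega_0$. Hence, almost surely on $\Omega_0$,
\[
\sqrt n\,X_\lambda^n+W_n\to0,\qquad W_n:=n^{1/2-\lambda}\sum_{m>n}m^{\lambda-1}\eta_\lambda^m .
\]
The first term is $\mathcal F_n$-measurable. The second is independent of $\mathcal F_n$, and by Lindeberg's theorem it tends in law to $N(0,\varsigma^2)$, where $\varsigma^2=l^\top Ql/(1-2\lambda)>0$. Since $P(\Omega_0|\mathcal F_n)\to\mathbf 1_{\Omega_0}$ in $L^1$,
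\[
P(\Omega_0)=\lim_n\Big|E\big[P(\Omega_0|\mathcal F_n)\exp\big(\mathrm i(\sqrt nX_\lambda^n+W_n)\big)\big]\Big|\le P(\Omega_0)\exp(-\varsigma^2/2).
\]
Thus $P(\Omega_0)=0$. \hfill$\square$

The players can secure the fast regime without coordination and without knowing each other's costs.

\textbf{Corollary 1}: Theorem 3(a) applies if the densities are log-concave and each player uses $\gamma_i=1/\beta_i$. It also applies, under (S) or (T), if $\alpha_1,\alpha_2<1$ and each player uses $\gamma_i=1/(1-\alpha_i)$.

Proof: Since $\lambda'>1$, we have $\lambda>1/2$ exactly when $\det(A-I/2)>0$, that is, when
\[
\Big(1-\frac1{2\gamma_1}\Big)\Big(1-\frac1{2\gamma_2}\Big)>b_1b_2 .
\]
By Proposition 3, the $i$th factor exceeds $\rho$ for the first choice of gains, and it exceeds $\alpha_i>b_i$ for the second. \hfill$\square$

\section{CONCLUSIONS}

MAP learning from sales does not always find the Nash equilibrium of the demand competition game. For log-concave demands and an interior equilibrium, it does so exactly under (C). When (C) is strict, its speed is set by the single number $\rho$. Keeping one bit of each sale makes convergence unconditional in our model, and gains chosen from private data give errors of order $n^{-1/2}$. Our rates are asymptotic, and, like \cite{R}, we assume two players who know both demand distributions. For the sales record, the rate at equality in (C) and an exact convergence condition beyond log-concavity remain open.

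\section{APPENDIX}

\subsection{Proof of Proposition 1}
Let $0<z<z'$, $\delta=z'-z$ and $x=B_i(z')$. The event $\{\bar d_i(z)\le x+\delta\}$ contains the disjoint events $\{\bar d_i(z')\le x\}$ and $\{d_j<z,\ x<d_i<x+\delta\}$. Hence $B_i(z)-B_i(z')\le\delta$, with strict inequality if $B_i(z')<D_i$.

Suppose that $y$ and $y'$ are equilibria with $y_2<y_2'$. Then $y_1>y_1'$. Also $y_1'<D_1$, because $B_2$ is constant beyond $D_1$. So $y_1-y_1'<y_2'-y_2\le y_1-y_1'$, a contradiction.

The continuous function $B_i(B_j(x))-x$ is positive at $0$ and negative for large $x$. By the above it has exactly one zero, $y_i^*$, and so it is negative beyond that zero. \hfill$\square$

\subsection{Proof of Proposition 2}
Fix $i$ and drop it from the notation. Write $f=f_i$, $g=f_j$, $G=F_j$ and $p_\theta=p_i(\cdot|\theta,x)$. Let $\theta^+>0$; for the sales record, require $T(\theta^+)>B(0)$. We first prove three inequalities for $\theta<\theta'$, with a constant $C$ that does not depend on $x\in[\tau,B(0)]$:
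\begin{align}
p_\theta(o)\,p_{\theta'}(o')&\le p_{\theta'}(o)\,p_\theta(o') &&\text{if }o<o',\label{L1}\\
p_{\theta'}&\le e^{C(\theta'-\theta)}p_\theta &&\text{if }\theta\ge\tau_j/2,\label{L2}\\
p_\theta&\le e^{C(\theta'-\theta)}p_{\theta'} &&\text{if }\theta'\le\theta^+.\label{L3}
\end{align}
For the threshold record they hold because $H(\tau|\theta)$ is nondecreasing and Lipschitz in $\theta$, with values in $[H(\tau|0),\beta]\subset(0,1)$.

For the sales record, write $q(s|\theta)=\int_{\mathbb R}f(s-\alpha u^+)g(\theta+u)\,du$. For $s<s'$ and $u<u'$, log-concavity gives
\begin{align*}
\mathcal D_f&:=f(s-\alpha u^+)f(s'-\alpha u'^+)-f(s-\alpha u'^+)f(s'-\alpha u^+)\ge0,\\
\mathcal D_g&:=g(\theta+u)g(\theta'+u')-g(\theta'+u)g(\theta+u')\le0 .
\end{align*}
Expanding the products gives the composition formula \cite{K}:
\[
q(s|\theta)q(s'|\theta')-q(s|\theta')q(s'|\theta)=\iint_{u<u'}\mathcal D_f\,\mathcal D_g\,du\,du'\le0 .
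\]
This is (\ref{L1}) for $o'<x$. Integrating over $s'\ge x$ gives it for $o'=x$.

Integrating $\mathcal D_g\le0$ over $u<0$ gives $g(\theta'+u')\le g(\theta+u')G(\theta')/G(\theta)$ for $u'\ge0$. By (\ref{q}), $p_{\theta'}\le p_\theta\,G(\theta')/G(\theta)$. This implies (\ref{L2}), because $G$ is Lipschitz and $G(\tau_j/2)>0$.

Taking $o'=x$ in (\ref{L1}) gives $p_\theta\le p_{\theta'}(1-H(x|\theta))/(1-H(x|\theta'))$. This implies (\ref{L3}), because $H$ is Lipschitz in $\theta$ and $1-H(x|\theta')\ge1-H(B(0)|\theta^+)>0$.

Now let $K$ be the interval to be discarded, assumed nonempty. In part (a) we may assume $\theta_0\ge\tau_j$, since $y_j^n\ge\tau_j$. In part (b) we take $\theta^+$ slightly above $\theta_0$. For $t\in K$ put $L_t=p_t/p_{\theta_0}$, with $0/0=0$. This ratio is bounded, by (\ref{L2}) in part (a) and by (\ref{L3}) in part (b). The zero set of $p_{\theta_0}$ is an upper set of records. So by (\ref{L1}), $L_t$ is nonincreasing in the record in part (a), and nondecreasing in part (b).

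For fixed demands, the record is nonincreasing in the rival's order. Hence, whenever $y_j^m$ lies on the assumed side of $\theta_0$, replacing it by $\theta_0$ can only increase $L_t$. At such stages,
\[
E\big[\sqrt{L_t(o^m)}\,\big|\,\mathcal F_{m-1}\big]\le\int\sqrt{p_t\,p_{\theta_0}}\le1-\delta^2/2,\qquad \delta:=\min_{t\in K}|H(\tau|t)-H(\tau|\theta_0)|.
\]
The last inequality holds because both records reveal whether total demand is below $\tau$, so the two laws are at least $\delta$ apart in total variation. By (\ref{q}) and $\theta_0<D_j$, we have $\delta>0$.

Azuma's inequality and the Borel--Cantelli lemma show that the averages $\langle\cdot\rangle_n$ of bounded martingale differences tend to zero almost surely. Since $L\le\exp(2\sqrt L-2)$, for each fixed $t\in K$ we get, on the event in the statement,
\[
\Lambda^n(t)\le\Lambda^n(\theta_0)\exp\big(-(\delta^2-o(1))n^\gamma\big).
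\]
Apply this on a finite grid of $K$ that contains its endpoints and has mesh at most $\delta^2/(4C)$. Compare each point of $K$ with the grid point below it by (\ref{L2}) in part (a), and with the grid point above it by (\ref{L3}) in part (b). For large $n$ this gives
\[
\sup_K\Lambda^n\le\Lambda^n(\theta_0)\exp(-\delta^2n^\gamma/2).
\]
As $\max\Lambda^n>0$, no maximizer lies in $K$. The same two inequalities give $\Lambda^n\ge\Lambda^n(\theta_0)\exp(-\delta^2n^\gamma/4)$ on a fixed short interval, to the left of $\theta_0$ in part (a) and to its right in part (b). So the belief mass of $K$ tends to zero. \hfill$\square$

\subsection{Proof of Proposition 3}
Translation of a function of bounded variation is Lipschitz in $L^1$, so $k_i$ is Lipschitz in both arguments. By (\ref{q}), $H_i$ has Lipschitz first derivatives near $(y_i^*,y_j^*)$. At this point both $k_i$ and $F_jf_i$ are positive. The implicit function theorem gives the first claim and (\ref{b}).

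Now let the densities be log-concave, and evaluate $f_i,F_i,k_i$ and their counterparts at the equilibrium. Note that $F_i\ge\beta_i$. If $y_j^*$ is at or below a mode of $f_j$, then $k_j\le f_j(1-F_i)$. So $b_j\le1-F_i\le1-\beta_i$, and $\rho\le\sqrt{1-\beta_i}<1-\beta_i/2$.

Otherwise $f_j$ is nonincreasing beyond $y_j^*$, so $\alpha_ik_i\le f_jF_i$. By log-concavity $f_i(t)/F_i(t)$ is nonincreasing, so $f_i(t)\le f_i(y_i^*)/\beta_i$ for $t\ge y_i^*$. This gives $\alpha_jk_j\le F_jf_i/\beta_i$. The numbers $\omega_i=\alpha_ik_i/(F_jf_i)$ and $\omega_j=\alpha_jk_j/(F_if_j)$ therefore satisfy $\omega_1\omega_2\le1/\beta_i$. By (\ref{b}),
\[
\rho\le\sqrt{\frac{\omega_1\omega_2}{(1+\omega_1)(1+\omega_2)}}\le\frac{\sqrt{\omega_1\omega_2}}{1+\sqrt{\omega_1\omega_2}}\le\frac1{1+\sqrt{\beta_i}}<1-\frac{\beta_i}2 .
\]
\hfill$\square$

\subsection{Proof of Proposition 4}
Keep the notation of Appendix B, and put $x^*=y_i^*$ and $z^*=y_j^*$. Let $o(x,z)$ be the record produced by a given pair of demands under the orders $x$ and $z$.

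\emph{The score.} Under (S) or (T) we can take $\theta^+>z^*$. By (\ref{L2}) and (\ref{L3}), $\log p_\theta(o)$ is then Lipschitz in $\theta$ on an open neighborhood of $z^*$ in $(0,a_j)$, uniformly in $x$ and $o$. Let $\Theta$ be a smaller compact interval around $z^*$.

By (\ref{H}), $q(\cdot|\theta)$ is almost everywhere the convolution of the finite signed measure $df$ with $G_\theta(v)=G(\theta+v/\alpha)\mathbf 1\{v\ge0\}$. The map $\theta\mapsto G_\theta-G_{z^*}\in L^1$ has derivative $g(\theta+v/\alpha)\mathbf 1\{v\ge0\}$, which is Lipschitz in $L^1$ because $g$ has bounded variation. Convolution with $df$ and passage to the record are bounded linear maps. So $\theta\mapsto p_\theta$ has an $L^1$ derivative $\dot p_\theta$ that is Lipschitz in $L^1$, uniformly in $x$.

The score is $\psi_x=\dot p_{z^*}/p_{z^*}$. It is an almost everywhere limit of quotients $(p_{z^*+h}/p_{z^*}-1)/h$ along a sequence $h\downarrow0$. So it is uniformly bounded, and by (\ref{L1}) it has a version that is nonincreasing in the record. The variable $\psi=\psi_{x^*}(o(x^*,z^*))$ is centered. Also $J>0$, since $E[\psi\,\mathbf 1\{\bar d(z^*)<\tau\}]=\alpha k(\tau,z^*)>0$.

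\emph{Nonsingular covariance.} Let $t_i=y_i^*$ under (S) and $t_i=\tau_i$ under (T), and let $\bar d_i$ be total demand in equilibrium. Then player $i$'s score is a nonconstant function of $\min(\bar d_i,t_i)$. Suppose that the two scores are almost surely proportional.

On $\{d_1<t_1,\ d_2<t_2\}$ no customer switches, so the scores are conditionally independent there, and hence constant. Thus player $i$'s score takes one value on $\{\bar d_i<t_i\}$ and a different value on $\{\bar d_i\ge t_i\}$. Proportionality now forces $\{\bar d_1\ge t_1,\ \bar d_2<t_2\}$ to be null. But this event occurs whenever $d_1$ is just above $t_1$ and $d_2$ is near zero, a contradiction.

\emph{One stage.} For $\theta\in\Theta$ and small $h\ne0$, put $Y=h^{-1}\log(p_{\theta+h}/p_\theta)$ and $\Delta=|\theta-z^*|+|z-z^*|+|x-x^*|$. We claim that, uniformly over all possible orders,
\begin{equation}\label{one}
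E\big(Y(o(x,z))-\psi\big)^2=O(\Delta+|h|),\qquad E\,Y(o(x,z))=J(z-\theta)+O(\Delta^2+|h|).
\end{equation}
All terms are bounded, so we may assume that $\Delta$ is small. Pointwise, $Y=(p_{\theta+h}-p_\theta)/(hp_\theta)+O(|h|)$, and both $p_\theta/p_{z^*}$ and $p_z/p_{z^*}$ are $1+O(\Delta)$. Since $\dot p_\theta$ is Lipschitz in $L^1$,
\begin{equation}\label{c1}
\int|Y-\psi_x|\,(p_{z^*}+p_z)=O(\Delta+|h|).
\end{equation}
By monotonicity, $\psi_x(o(x,z))-\psi_x(o(x,z^*))$ has a fixed sign. Hence
\begin{equation}\label{c2}
E\big|\psi_x(o(x,z))-\psi_x(o(x,z^*))\big|=\Big|\int\psi_x\,(p_z-p_{z^*})\Big|=O(\Delta).
\end{equation}
Next,
\begin{equation}\label{c3}
E\big|\psi_x(o(x,z^*))-\psi\big|=O(\Delta).
\end{equation}
Indeed, under (T) the two scores agree. Under (S) they agree when total demand is below both $x$ and $x^*$, and total demand falls between these with probability $O(\Delta)$. Above both, the score is $-\alpha k(x,z^*)/(1-H(x|z^*))$, which is Lipschitz in $x$ near $x^*$.

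Boundedness and (\ref{c1})--(\ref{c3}) give the first part of (\ref{one}). For the second, note that $\int Yp_\theta=O(|h|)$ and that $p_z-p_\theta=(z-\theta)\psi_xp_{z^*}+O(\Delta^2)$ in $L^1$. So
\[
E\,Y(o(x,z))=(z-\theta)\int Y\psi_x\,p_{z^*}+O(\Delta^2+|h|).
\]
By (\ref{c1}) and (\ref{c3}), the integral is $J+O(\Delta+|h|)$. This proves (\ref{one}).

\emph{Many stages.} Fix a large $n$, a point $\theta\in\Theta$ and $h=\pm1/n$. Let $Y^m$ and $\Delta^m$ be the values of $Y$ and $\Delta$ at stage $m\le n$. The variables
\[
M^m=Y^m-E[Y^m|\mathcal F_{m-1}]-\psi^m
\]
are bounded martingale differences. By (\ref{one}), their conditional variances satisfy $V^m=O(\Delta^m+1/n)$. The averaging weights are at most $\gamma/n$, and $\exp t\le1+t+t^2$ for $|t|\le1$. Conditioning stage by stage therefore gives
\[
E\exp\big(\pm n^{2/3}\langle M\rangle_n-\gamma n^{1/3}\langle V\rangle_n\big)\le1 .
\]
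So with probability at least $1-2n^{-4}$,
\[
|\langle M\rangle_n|\le\gamma n^{-1/3}\langle V\rangle_n+4n^{-2/3}\log n=O\big(\langle\Delta^2\rangle_n+n^{-3/5}\big),
\]
where we used $n^{-1/3}\Delta\le\Delta^2+n^{-2/3}$.

Take a union bound over a grid of $\Theta$ with mesh $n^{-2}$, and apply the Borel--Cantelli lemma. Since $Y^m$ is $O(n)$-Lipschitz in $\theta$, passing from the grid to all of $\Theta$ costs $O(1/n)$. With (\ref{one}) we obtain, almost surely and uniformly in $\theta\in\Theta$ and $h=\pm1/n$,
\[
\frac{\log\Lambda^n(\theta+h)-\log\Lambda^n(\theta)}{h\,n^\gamma}=J\big(\langle y_j\rangle_n-\theta\big)+\langle\psi\rangle_n+O\Big(|\theta-z^*|^2+\langle\|e\|^2\rangle_n+n^{-3/5}\Big).
\]
By Theorem 1, $\theta^{n+1}\in\Theta$ for large $n$. At $\theta=\theta^{n+1}$ the left side is nonpositive for $h>0$ and nonnegative for $h<0$. Hence
\[
\theta^{n+1}-z^*=\langle e_j+\psi/J\rangle_n+O\Big(|\theta^{n+1}-z^*|^2+\langle\|e\|^2\rangle_n+n^{-3/5}\Big).
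\]
Finally, Proposition 3 gives $e_i^{n+1}=-b_i(\theta^{n+1}-z^*)+O(|\theta^{n+1}-z^*|^2)$. As $b_i>0$, it also gives $|\theta^{n+1}-z^*|=O(|e_i^{n+1}|)$. This proves (\ref{lin}). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{R} M. Rakhshan, Maximum a posteriori learning in demand competition games, arXiv:1611.10270, 2016.
\bibitem{P} M. Parlar, Game theoretic analysis of the substitutable product inventory problem with random demands, \emph{Naval Research Logistics} 35, 1988, pp. 397--409.
\bibitem{NR} S. Netessine and N. Rudi, Centralized and competitive inventory models with demand substitution, \emph{Operations Research} 51, 2003, pp. 329--335.
\bibitem{ZAA} A. Zeinalzadeh, A. Alptekinoglu and G. Arslan, Learning in infinite-horizon inventory competition with total demand observations, \emph{Proc. American Control Conference}, 2012, pp. 1382--1387.
\bibitem{WAO} M. Wu, S. Amin and A. Ozdaglar, Multi-agent Bayesian learning with best response dynamics: convergence and stability, arXiv:2109.00719, 2021.
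\bibitem{JLZ} M. I. Jordan, T. Lin and Z. Zhou, Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback, arXiv:2310.14085, 2023.
\bibitem{KPB} K. K\"ock, F. R. Pieroth and M. Bichler, Deep reinforcement learning finds Bayes--Nash equilibrium in competitive newsvendor problems, \emph{International Conference on Machine Learning}, 2026.
\bibitem{LM} S. Li and S. Mehrotra, Adaptive learning in uncertain and sequential competition, \emph{Operations Research}, doi:10.1287/opre.2024.0825.
\bibitem{EP} I. Esponda and D. Pouzo, Berk--Nash equilibrium: a framework for modeling agents with misspecified models, \emph{Econometrica} 84, 2016.
\bibitem{MR} P. Milgrom and J. Roberts, Rationalizability, learning, and equilibrium in games with strategic complementarities, \emph{Econometrica} 58, 1990.
\bibitem{HKS} P. Heidhues, B. K\H{o}szegi and P. Strack, Unrealistic expectations and misguided learning, \emph{Econometrica} 86, 2018.
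\bibitem{FII} M. Frick, R. Iijima and Y. Ishii, Belief convergence under misspecified learning: a martingale approach, \emph{Review of Economic Studies} 90, 2023, pp. 781--814.
\bibitem{MS} A. Marcet and T. J. Sargent, Speed of convergence of recursive least squares: learning with autoregressive moving-average perceptions, in \emph{Learning and Rationality in Economics}, Blackwell, 1995.
\bibitem{CEJ} L. Christiano, M. S. Eichenbaum and B. K. Johannsen, Slow learning, NBER Working Paper 32358, 2024.
\bibitem{Pe} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Annals of Probability} 18, 1990.
\bibitem{K} S. Karlin, \emph{Total Positivity}, Stanford University Press, 1968.
\end{thebibliography}
\end{document}
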